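# On Derandomizing Coresets for Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether coresets for regularized regression can be computed with no chance of error. Given $A\in\mathbb R^{n\times d}$ with $n\gg d$, a vector $b\in\mathbb R^n$ and a continuous loss $\ell\ge0$, the objective is $\sum_i\ell(a_i^Tx-b_i)+\lambda\|x\|_q^s$. Deterministic coresets are known for ridge regression, and Chhaya, Dasgupta and Shit asked for them for every $\ell_p$ loss.

We show that if $\ell$ is not a polynomial, then deterministic or Las Vegas polynomial time constructions of size $O_\epsilon(d^C)$ would give polynomial size refutations of random $k$-SAT with $d^{C'}$ clauses, with $C'$ independent of $k$. All known refutations need $d^{k/2-O(1)}$ clauses. Under a nondeterministic form of Feige's hypothesis this gives a dichotomy: such constructions exist exactly when the loss is a polynomial. For $\ell_p$ regression, they exist exactly when $p$ is an even integer.

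For the modified lasso, a similar hypothesis about cliques implies that derandomization squares the coreset size, and this is tight. The method also applies to code sparsifiers, hypergraph cut sparsifiers and $2$-means. For coresets with low degree sum-of-squares proofs of correctness, the lower bound is unconditional.

## 1 Introduction

Large datasets are often replaced by small summaries before a model is trained. A coreset is a weighted subset of the data on which every model has nearly the same cost as on the whole. Most coresets are built by random sampling. They are correct with high probability, but the user cannot tell when a run has failed.

For $\ell_p$ regression, sampling gives coresets of size $d^{\max(1,p/2)}\,\mathrm{poly}(\epsilon^{-1}\log d)$ [DDH+09, CP15]. For least squares the randomness can be removed [BSS12], and the same holds for ridge regression [KW20]. In their study of regularized regression, Chhaya, Dasgupta and Shit [CDS20] noted that this technique is special to $p=2$, and asked for deterministic coresets for all $p$. Exhaustive search always finds a small coreset when one exists, so the question concerns efficient algorithms.

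We answer it for every continuous loss, under a hypothesis about random constraint satisfaction problems. The answer is positive for polynomial losses and negative for all others. Our reductions are unconditional. The hypothesis is used only to rule out their conclusions.

The main idea is that a summary which is never wrong can serve as a proof. If two datasets receive the same summary, then their objectives are close at every point, and anyone can check this by running the algorithm twice. We encode a system of parity equations with random right-hand sides as a dataset. Short summaries force many right-hand sides to share a summary with the given one, and a few of these average to almost zero. Listing them proves that no assignment satisfies much more than half of the given equations.

### 1.1 Our Contributions

- For every continuous loss that is not a polynomial, we turn error-free coreset algorithms into short refutations of random $k$-XOR and $k$-SAT. This gives the dichotomy (Corollary 4.3.1). The result covers arbitrary summaries, even those that cannot be decoded efficiently.
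- With no hypothesis, we show that some inputs have no small coreset with a low degree sum-of-squares proof (Theorem 4.4).
- For the modified lasso on bounded data, put $\kappa=n/\lambda$. Sampling gives size about $\kappa$. We show that size about $\kappa^2$ is achievable deterministically, and that a smaller exponent would certify the absence of cliques of size $v^{1/2-\Omega(1)}$ in random $v$-vertex graphs (Theorems 5.1 and 5.2).
- For $\ell_p$ regression with $\ell_p$ regularization and $p$ not an even integer, we obtain a conditional lower bound of $d^{\Omega(\epsilon^{-2/(p+1)})}$ rows (Theorem 6.1). For $p=1$ this is $d^{\Omega(1/\epsilon)}$, while sampling is nearly linear in $d$.
- We extend the impossibility result to codes, hypergraph cuts and $2$-means (Theorem 6.3).

### 1.2 Organization of the Paper

Section 2 reviews earlier work, and Section 3 gives the definitions and hypotheses. Section 4 proves the main result for general losses. Section 5 treats the modified lasso. Section 6 treats $\ell_p$ regression and the other problems. Section 7 lists open questions.

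## 2 Related Work

The size of regression coresets is now well understood. Recent work removes the logarithmic factors in $d$ from the existence bounds, for $p=1$ [RR26], for $1<p<2$ [DK26] and for $p>2$ [PT26]. Regularization can reduce the size further [ACW17, CDS20]. For the modified lasso, strong sampling bounds follow from work on the restricted isometry property [HR16, BDJR20]; see [BIK26] for recent progress on that property.

Deterministic constructions are much more limited. Carathéodory's theorem gives exact coresets for least squares [MJF19]. Schechtman [Sch11] applies [BSS12] to tensor powers and obtains $O_p(d^{p/2}/\epsilon^2)$ rows for even $p$. For general $p$, the deterministic summaries of [CDW18] have distortion polynomial in $d$. Deterministic constructions of polynomial size for range spaces [CM96] and for clustering [CSS23] take time exponential in the dimension, or in the number of clusters and the inverse accuracy.

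The preprint [CDFS26] announces a deterministic polynomial time construction of small $\ell_p$ coresets for every $p\ge1$. We have not verified its proof. By our results, that claim at any one $p$ other than an even integer would disprove Hypothesis 1 below and greatly improve the known refutations of random $k$-SAT.

Our work is closest in spirit to hardness results for range avoidance, another search problem that is easy with randomness. Ilango, Li and Williams [ILW23] introduced the idea of using a rare execution of an always-correct algorithm as a witness. Chen and Li [CL24] and Ren, Wang and Zhong [RWZ26] developed it under assumptions about nondeterministic adversaries. Counting the inputs that share a compressed image goes back to kernelization lower bounds [FS11]. We know of no earlier use of these ideas for coresets or sparsifiers.

We borrow two further ingredients. Li, Wang and Woodruff [LWW21] used the Fourier coefficients of $|\sum_jz_j|^p$ to separate even $p$ from other $p$ in space lower bounds, and our computation in Section 6 is a version of theirs. Clique problems are known to reduce to certifying restricted isometry [WBP16], and the step in Section 5 that makes a matrix Gaussian and then rotates it follows [BBH18]. Hardness of checking a given sample does not by itself restrict an algorithm that chooses its own rows. Our reductions supply that missing step.

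## 3 Notations and Preliminaries

The rows of $A$ are $a_1,\dots,a_n$. We write $\|A\|_{(p)}$ for the induced operator norm and $\|A\|_F$ for the Frobenius norm. The *cube* is $\{\pm1\}^d$, and $x^e=\prod_{j\in e}x_j$ for $e\subseteq[d]$. Inputs and outputs of algorithms are rational.

### 3.1 Coresets

Fix a continuous loss $\ell:\mathbb R\to[0,\infty)$ and consider
$$F(x)=\sum_{i=1}^n\ell(a_i^Tx-b_i)+R(x).\tag{1}$$
The regularizer $R\ge0$ may depend on $n$ and $d$, but not otherwise on the data. We assume that $R(x)=O(n+d^a)$ on the cube for some constant $a$. This includes $\lambda\|x\|_q^s$ for all fixed $\lambda\ge0$, $q\ge1$ and $s>0$.

An *$\epsilon$-coreset of size $m$* is a weight vector $w\ge0$ with at most $m$ nonzero entries such that
$$\sum_iw_i\,\ell(a_i^Tx-b_i)+R(x)\in(1\pm\epsilon)F(x)\qquad\text{for all }x.$$
An *$\epsilon$-sketch* is a bit string from which a fixed decoder, with no limit on its time, produces a number in $(1\pm\epsilon)F(x)$ for every $x$.

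A *zero-error algorithm* with running time $T$ may toss coins and always stops within $T$ steps. It returns either a correct output or "fail", and on each input it returns a correct output for at least one sequence of coins. Deterministic algorithms and truncated Las Vegas algorithms are special cases. So is guessing a coreset together with an efficiently checkable proof that it is correct.

**Lemma 3.1.** *An $\epsilon$-coreset of size $m$ produced in time $T$ can be rounded, in time $\mathrm{poly}(T/\epsilon)$, to a $2\epsilon$-coreset whose weights take $O(\log(T/\epsilon))$ bits each. If a row and its response take $L$ bits, this gives a $2\epsilon$-sketch with $O(m(L+\log(T/\epsilon)))$ bits.*

*Proof.* Each nonzero weight lies in $[2^{-O(T)},2^{O(T)}]$. Round it down to $\lceil\log_2(1/\epsilon)\rceil+1$ significant binary digits, and store these digits and the exponent. The weighted objective changes by a factor in $[1-\epsilon,1]$. The sketch lists the selected rows, responses and weights. ∎

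The next lemma combines the standard level-one inequality with Maurey's sampling argument.

**Lemma 3.2.** *Let $P\subseteq\{\pm1\}^N$ have density at least $2^{-t}$, and let $J\ge1$ be an integer. There are $y^1,\dots,y^J\in P$ whose average $\bar y$ satisfies $\|\bar y\|_2^2\le2t+N/J$.*

*Proof.* Let $\mu$ be the mean of $P$. By Jensen's inequality,
$$e^{\|\mu\|_2^2}\le\mathbb E_{y\in P}\,e^{\langle\mu,y\rangle}\le2^t\prod_i\cosh\mu_i\le2^te^{\|\mu\|_2^2/2}.$$
Hence $\|\mu\|_2^2\le2t$. For independent uniform $y^j\in P$ we have $\mathbb E\|\bar y\|_2^2\le\|\mu\|_2^2+N/J$. ∎

### 3.2 Refutations of Random Instances

A parity system consists of a list $H=(e_1,\dots,e_N)$ of subsets of $[d]$ and signs $y\in\{\pm1\}^N$. Its equations are $x^{e_i}=y_i$, and
$$\mathrm{bias}(H,y)=\max_{x\in\{\pm1\}^d}\Big|\frac1N\sum_iy_ix^{e_i}\Big|.$$
It is a *$k$-XOR system* if all sets have size $k$. In a random $k$-XOR system the sets and signs are uniform and independent. Its bias is at most $\eta$ with high probability once $N$ is a large multiple of $d/\eta^2$.

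A *verifier* for a property is a deterministic algorithm that reads an instance and a witness, and never accepts an instance lacking the property. Its time is measured in the size of the instance. It *certifies* an instance if it accepts some witness. We say that it *$\eta$-refutes* random $k$-XOR if it certifies $\mathrm{bias}\le\eta$ with probability $1-o(1)$ as $d\to\infty$.

**Hypothesis 1.** *For every $C\ge1$ there are $k$ and $\eta\in(0,1)$ such that no polynomial time verifier $\eta$-refutes random $k$-XOR with $\lceil d^C\rceil$ equations.*

Our quantitative bounds use two variants.

- **Hypothesis 1′.** There are $c_0>0$ and $\eta\in(0,1)$ such that, for all large $k$, no polynomial time verifier $\eta$-refutes random $k$-XOR with $\lceil d^{c_0k}\rceil$ equations.
- **Hypothesis 1″.** For every $\delta\in(0,1)$, Hypothesis 1 holds for verifiers running in time $2^{O(d^{1-\delta})}$.

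These are nondeterministic versions of hypotheses of Feige [Fei02] and Daniely [Dan16]. Assumptions of this kind appear in [Rud97, Bar12, RWZ26], and they are stronger than $\mathsf{NP}\ne\mathsf{coNP}$. Known polynomial time refutation algorithms need about $d^{k/2}$ equations [AOW15]. Even with witnesses, known methods for $k$-SAT need $d^{k/2-O(1)}$ clauses, and $d^{1.4}$ clauses when $k=3$ [FKO06, GKM22].

For the sum-of-squares proof system, the lower bound is a theorem. A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $D$ on the cube, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le D/2$.

**Theorem 3.3** ([Gri01, Sch08, KMOW17]). *Let $k\ge3$ and $1<C<k/2$. There is $c>0$ such that, with probability $1-o(1)$, a random $k$-XOR system with $N=\lceil d^C\rceil$ equations has a pseudo-expectation of degree $d^c$ with $\sum_iy_i\tilde{\mathbb E}x^{e_i}\ge(1-o(1))N$.*

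Section 5 uses the analogous hypothesis for cliques. It too is known to hold for constant degree sum-of-squares proofs [BHK+16].

**Hypothesis 2.** *For every $\delta>0$, no polynomial time verifier certifies with probability $1-o(1)$ that the random graph $G(v,1/2)$ has no clique of size $v^{1/2-\delta}$.*

## 4 Coresets for General Losses

Fix $H=(e_1,\dots,e_N)$, and suppose that each $y\in\{\pm1\}^N$ determines a dataset with objective $F_y$. We say that these datasets *encode $H$ with margin $\rho$* if there are a number $\gamma\ne0$ and a function $G$, both independent of $y$, such that for all $y$ and all $x$ in the cube,
$$F_y(x)=G(x)+\gamma\sum_iy_ix^{e_i},\qquad 0\le F_y(x)\le\frac{|\gamma|N}{\rho}.\tag{2}$$

**Theorem 4.1.** *Let the datasets encode $H$ with margin $\rho$. Let $\eta\in(0,1)$, $\epsilon\le\eta\rho/4$ and $h=\lfloor\eta^2N/32\rfloor$. Suppose a zero-error algorithm computes $\epsilon$-sketches of these datasets with fewer than $h$ bits. Then there is a verifier for $\mathrm{bias}(H,y)\le\eta$ that certifies all but a $2^{-h}$ fraction of the $y$. Apart from polynomial work, it only builds $O(\eta^{-2})$ datasets and runs the algorithm on them.*

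*Proof.* Put $J=\lceil8/\eta^2\rceil$. The witness consists of $y^1,\dots,y^J\in\{\pm1\}^N$ and coins for $J+1$ runs. The verifier accepts if both of the following hold.

1. The runs on the datasets of $y,y^1,\dots,y^J$ succeed and return the same sketch.
2. The average $\bar y$ of the $y^j$ satisfies $\|\bar y\|_1\le\eta N/2$.

Suppose it accepts, and fix $x$ in the cube. One decoded number approximates both $F_y(x)$ and $F_{y^j}(x)$, so these differ by at most $2\epsilon|\gamma|N/\rho$. By (2),
$$\Big|\sum_i(y_i-y_i^j)x^{e_i}\Big|\le\frac{2\epsilon N}{\rho}\le\frac{\eta N}2.$$
Averaging over $j$ gives $|\sum_iy_ix^{e_i}|\le\eta N/2+\|\bar y\|_1\le\eta N$. So the verifier is sound.

To find witnesses, fix one successful run for each $y$, and partition $\{\pm1\}^N$ according to the sketch returned. There are at most $2^h$ classes. Those of density below $2^{-2h}$ together contain at most a $2^{-h}$ fraction of the $y$. In any other class, Lemma 3.2 gives $y^1,\dots,y^J$ with
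$$\|\bar y\|_2^2\le4h+N/J\le\eta^2N/4.$$
Then $\|\bar y\|_1\le\eta N/2$ by Cauchy–Schwarz, so every $y$ in the class has a witness. ∎

Next we show that any loss other than a polynomial can encode parities of every length.

**Lemma 4.2.** *Suppose $\ell$ is not a polynomial, and let $k\ge1$. For uniform $z\in\{\pm1\}^k$ define*
$$M=\mathbb E\,\ell\Big(t+u\sum_jz_j\Big),\qquad\Gamma=\mathbb E\Big[z_1\cdots z_k\,\ell\Big(t+u\sum_jz_j\Big)\Big].$$
*There are rationals $t,u$ with $\Gamma\ne0$. For any such pair, every list $H$ of $N$ sets of size $k$ is encoded by explicit datasets for (1) with $n=2^{k-1}N$ rows and margin*
$$\rho=\frac{|\Gamma|}{2M+R_{\max}/n},$$
*where $R_{\max}$ is the maximum of $R$ on the cube. For fixed $k,t,u$, each row takes $O(\log d)$ bits.*

*Proof.* Suppose $\Gamma=0$ for all rational $t,u$. By continuity this holds for all real $t,u$. It then also holds with $\ell$ replaced by $\ell*\phi$, for any smooth compactly supported $\phi$. Dividing by $u^k$ and letting $u\to0$ gives $(\ell*\phi)^{(k)}=0$. Thus $\ell$ is a locally uniform limit of polynomials of degree below $k$. It is therefore a polynomial, a contradiction.

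For each $i$, and each $\sigma\in\{\pm1\}^{e_i}$ with $\prod_j\sigma_j=y_i$, include a row with entries $u\sigma_j$ on $e_i$ and zeros elsewhere. Give it the response $-t$.

Fix $x$ in the cube. As $\sigma$ varies, $(\sigma_jx_j)_{j\in e_i}$ runs over the sign vectors with product $y_ix^{e_i}$. The indicator of this set is $(1+y_ix^{e_i}z_1\cdots z_k)/2$. Hence the rows of equation $i$ have total loss $2^{k-1}(M+\Gamma y_ix^{e_i})$, and
$$F_y(x)=nM+R(x)+2^{k-1}\Gamma\sum_iy_ix^{e_i}.\tag{3}$$
Since $|\Gamma|\le M$, we have $F_y(x)\le2nM+R_{\max}$. This is (2) with $\gamma=2^{k-1}\Gamma$. ∎

**Theorem 4.3.** *Suppose $\ell$ is not a polynomial, and let $C\ge1$ and $\delta\in(0,1]$. Suppose that for every fixed $\epsilon>0$ some zero-error polynomial time algorithm computes $\epsilon$-coresets for (1) of size $O(d^Cn^{1-\delta})$, or $\epsilon$-sketches with that many bits. The implied constant may depend on $\epsilon$ and on the bit length of an entry.*

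*Then there is an integer $C'$ with the following property. For every $k$ and $\eta\in(0,1)$, some polynomial time verifier certifies $\mathrm{bias}(H,y)\le\eta$ for every list $H$ of $N=d^{C'}$ sets of size $k$ and all but a $2^{-\Omega(N)}$ fraction of the $y$, once $d$ is large.*

*Proof.* Take an integer $C'>\max(a,C/\delta)$. This choice does not involve $k$ or $\eta$. Given $k$ and $\eta$, use the datasets of Lemma 4.2. Since $n\ge d^a$, we have $R_{\max}=O(n)$. So the margin is at least a positive constant $\rho$ independent of $d$.

Fix $\epsilon\le\eta\rho/8$. By Lemma 3.1 we obtain $2\epsilon$-sketches with $O(d^CN^{1-\delta}\log d)=o(N)$ bits. Theorem 4.1 now applies. The verifier never evaluates $\ell$. It needs only the two constants $t$ and $u$. ∎

This gives our main result.

**Corollary 4.3.1.** *Assume Hypothesis 1. The following are equivalent.*

1. *The loss $\ell$ is a polynomial.*
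2. *There is $C$ such that, for each fixed $\epsilon>0$, a deterministic polynomial time algorithm computes $\epsilon$-coresets for (1) of size $O_\epsilon(d^C)$.*
3. *Statement 2 holds with "zero-error" in place of "deterministic".*

*Proof.* If $\ell$ has degree $r$, the weighted loss is determined by the weighted sums of the monomials of degree at most $r$ in $(a_i,b_i)$. Requiring these sums to equal their unweighted values gives $O(d^r)$ linear equations in $w\ge0$, and $w=\mathbf 1$ is feasible. A basic feasible solution is an exact coreset of size $O(d^r)$, and it can be found in polynomial time. So 1 implies 2, and clearly 2 implies 3. If 3 holds and 1 fails, then Theorem 4.3 contradicts Hypothesis 1. ∎

The negative side includes the absolute, Huber, quantile, hinge, logistic and Tukey losses. The next corollary shows that hardness of random $k$-SAT, or of local pseudorandom generators, can replace Hypothesis 1.

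**Corollary 4.3.2.** *Under the assumptions of Theorem 4.3, for every $k$ there are polynomial time verifiers that certify, with probability $1-o(1)$, each of the following.*

1. *A random $k$-SAT formula with $N=d^{C'}$ clauses is unsatisfiable.*
2. *A random $y\in\{\pm1\}^N$ lies outside the range of $x\mapsto(P(x_{e_i}))_{i\le N}$. Here $P:\{\pm1\}^k\to\{\pm1\}$ is any given predicate, and the $e_i$ are any given ordered $k$-tuples of distinct variables.*

*Proof.* For the first claim, the indicator that clause $i$ is violated is $2^{-k}\prod_{j\le k}(1+\sigma_{ij}x_{e_i(j)})$, with independent uniform signs $\sigma_{ij}$. On expanding, each nonempty $I\subseteq[k]$ contributes an $|I|$-XOR system with uniform signs. Certify that each has bias at most $2^{-k}$. Then every assignment violates a fraction at least $2^{-k}(1-(2^k-1)2^{-k})>0$ of the clauses.

For the second claim, if $y$ is the image of $x$, then $N^{-1}\sum_iy_iP(x_{e_i})=1$. The Fourier expansion of $P$ has $2^k$ coefficients, each of modulus at most $1$. So one of the resulting systems has bias at least $2^{-k}$. Certify that all have bias at most $2^{-k-1}$, checking the constant term directly. ∎

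**Corollary 4.3.3.** *Assume Hypothesis 1″, and suppose $\ell$ is not a polynomial. For all $C\ge1$ and $\delta\in(0,1)$ there is $\epsilon>0$ such that no zero-error algorithm computes $\epsilon$-coresets of size $O(d^C)$ in time $2^{O(d^{1-\delta})}$ times a polynomial.*

*Proof.* Repeat the proof of Theorem 4.3 with $C'>\max(a,C+1)$, using the $k$ and $\eta$ that Hypothesis 1″ supplies for $C'$. Now $\log T=O(d)$, so the sketches have $O(d^{C+1})=o(N)$ bits. The verifier runs in time $2^{O(d^{1-\delta})}$. ∎

We finish this section with an unconditional bound. Let $R(x)=\lambda\|x\|_q^s$, which is constant on the cube. If all rows are $k$-sparse, both coreset inequalities involve only functions of degree at most $k$ on the cube. Call a coreset *provable in degree $D$* if both inequalities hold under every pseudo-expectation of degree $D$. This is so whenever they have sum-of-squares proofs of degree $D$ on the cube. Moment matching and spectral sparsification of tensor powers produce proofs of constant degree.

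**Theorem 4.4.** *Suppose $\ell$ is not a polynomial, and let $C\ge1$. There are $\epsilon,c>0$ such that, for all large $d$, some dataset with $\mathrm{poly}(d)$ rows of constant sparsity has no $\epsilon$-coreset of size $d^C$ that is provable in degree $d^c$.*

*Proof.* Take an integer $C'>\max(a,C)$, and put $k=2C'+1$ and $N=d^{C'}$. Fix $H$ such that the pseudo-expectation of Theorem 3.3 exists for at least half of the $y$. Use the datasets of Lemma 4.2. Let $\rho$ be a constant lower bound on their margin, and put $\epsilon=\rho/8$. Suppose that each dataset has a provable coreset of size at most $d^C$.

Every row has mean loss $M>0$ over the cube. Averaging the upper coreset inequality over the cube therefore gives $\sum_iw_i=O(n)$. For each $y$, record the selected rows and the integer parts of their weights. The record takes $O(d^C\log d)=o(N)$ bits.

A nonnegative function of $k$ variables is the square of a function of those variables. So the pseudo-expectation of the loss of a row lies in $[0,2^kM]$, and $|\tilde{\mathbb E}x^{e_i}|\le1$. By (3), $\tilde{\mathbb E}F_y\le|\gamma|N/\rho$. If $y$ and $y'$ have the same record, it follows that
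$$|\tilde{\mathbb E}F_y-\tilde{\mathbb E}F_{y'}|\le2\epsilon|\gamma|N/\rho+2^kMd^C.$$
Hence $|\sum_i(y_i-y_i')\tilde{\mathbb E}x^{e_i}|\le(1/4+o(1))N$.

By the counting in Theorem 4.1 with $\eta=1/2$, almost every $y$ shares its record with vectors whose average has $\ell_1$ norm at most $N/4$. For such $y$, every pseudo-expectation of degree $d^c$ satisfies $\sum_iy_i\tilde{\mathbb E}x^{e_i}\le(1/2+o(1))N$. This contradicts the choice of $H$. ∎

## 5 The Modified Lasso

The squared loss has deterministic coresets of size $O(d/\epsilon^2)$ [BSS12]. Regularization can bring the size far below $d$, and we now ask how much of that saving survives derandomization. We use the modified lasso of [CDS20] in homogeneous form:
$$F(x)=\|Ax\|_2^2+\lambda\|x\|_1^2,\qquad A\in[-1,1]^{n\times d},\qquad\kappa=n/\lambda\ge1.$$

Uniform sampling gives a coreset of size $O(\epsilon^{-2}\kappa\log^2(2\kappa/\epsilon)\log(2d))$ with high probability. This follows by homogeneity from [BDJR20, Theorem 1.1], applied to the set $\{x:F(x)\le n\}$, on which $\|x\|_1\le\sqrt\kappa$. The usual method of conditional expectations gives a quadratic dependence on $\kappa$.

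**Theorem 5.1.** *For $\epsilon\in(0,1)$, an $\epsilon$-coreset of size $m=\lceil16\kappa^2\epsilon^{-2}\ln(2d^2)\rceil$ can be found in deterministic polynomial time.*

*Proof.* If $m\ge n$, keep all rows. Otherwise let $\Delta_i=a_ia_i^T-A^TA/n$ and $\theta=\epsilon/(8\kappa)$. Choose $m$ rows one at a time, with repetition, each time minimizing
$$\Phi=\sum_{j,l}\sum_{\pm}\prod_{i\text{ chosen}}\big(1\pm\theta\Delta_i(j,l)\big).$$
Since $\sum_i\Delta_i=0$, the value of $\Phi$ never exceeds its initial value $2d^2$.

We have $|\Delta_i(j,l)|\le2$, and $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. So each entry of the average of the chosen $\Delta_i$ has modulus at most $4\theta+\ln(2d^2)/(\theta m)\le\epsilon/\kappa$. With weight $n/m$ for each choice, the error at $x$ is at most $n(\epsilon/\kappa)\|x\|_1^2=\epsilon\lambda\|x\|_1^2$. ∎

Under Hypothesis 2, the exponent $2$ is optimal.

**Theorem 5.2.** *Let $\tau\in(0,1)$ and $C\ge1$. Suppose a zero-error algorithm, running in time polynomial in the input size and $1/\epsilon$, computes $\epsilon$-coresets for the modified lasso of size $O(\kappa^{2-\tau}(\epsilon^{-1}\log d)^C)$. Then Hypothesis 2 is false.*

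*Proof.* Fix a rational $0<\delta\le\tau/(4C+20)$. Let $n$ be a large power of two, and set
$$d=2n,\quad\kappa=\lceil n^{1/2-\delta}\rceil,\quad\lambda=n/\kappa,\quad\epsilon=1/\lceil n^{2\delta}\rceil,\quad h=\lfloor\epsilon^4n\rfloor.$$
The coresets have size at most $n^{1-10\delta+o(1)}$, while $h=\Theta(n^{1-8\delta})$. The *label* of a coreset is its index set $S$ together with its weights, rounded as in Lemma 3.1. Thus $|S|\le h$, and there are at most $2^h$ labels.

Let $W$ be the $n\times n$ Walsh–Hadamard sign matrix. Let $\mathcal U$ consist of the matrices $WD$, where the diagonal sign matrix $D$ ranges over an explicit $4$-wise independent family of polynomial size.

Below, $u$ and $v$ are indicator vectors of $\kappa$-subsets of $[n]$. Every $U\in\mathcal U$ satisfies $\|Uu\|_2^2=n\kappa$. Averaging fourth moments over $D$ shows that for each $u$ some $U\in\mathcal U$ satisfies
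$$\|Uu\|_4^4\le3n\kappa^2.\tag{4}$$

**Step 1: certifying a random sign matrix.** Fix $U\in\mathcal U$. A *$U$-witness* for $B\in\{\pm1\}^{n\times n}$ is a list of sign matrices $B^1,\dots,B^{n^2}$, with coins for the algorithm, satisfying three conditions.

1. The runs on $[U\ B]$ and on each $[U\ B^j]$ return the same label. Each $B^j$ agrees with $B$ on the rows in its index set $S$.
2. The matrices $B$ and $B^j$ have operator norm at most $8\sqrt n$.
3. The average $\bar B$ of the $B^j$, restricted to the rows outside $S$, has squared Frobenius norm at most $5h$.

These conditions can be checked in polynomial time. We claim that they imply
$$|(Uu)^TBv|=O(\epsilon n\kappa)\quad\text{for all }v\text{ and all }u\text{ satisfying (4)}.\tag{5}$$

Let $F_B$ be the objective of $[U\ B]$. Then
$$F_B(u,\pm v)=\|Uu\pm Bv\|_2^2+4n\kappa\le85n\kappa,\qquad F_B(u,v)-F_B(u,-v)=4(Uu)^TBv.$$
The same holds for each $B^j$. By condition 1, the datasets share a $2\epsilon$-coreset. Hence $|(Uu)^T(B-\bar B)v|=O(\epsilon n\kappa)$.

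It remains to bound $(Uu)^T\bar Bv$. The rows in $S$ contribute at most
$$|S|^{1/4}\|Uu\|_4\,\|\bar Bv\|_2=O(\epsilon n\kappa).$$
The other rows contribute at most $\sqrt{n\kappa}\cdot\sqrt{5h}\cdot\sqrt\kappa=O(\epsilon^2n\kappa)$. This proves (5).

We next show that all but a $2^{1-h}$ fraction of the matrices $B$ have a $U$-witness. The standard net argument bounds the fraction with norm above $8\sqrt n$ by $2^{-n}$. For each remaining $B$, fix one successful run. Group these matrices by their label and their rows in $S$.

Each group lies in the subcube obtained by fixing those rows. For a fixed label these subcubes are disjoint. So the groups of relative density below $2^{-2h}$ contain, over all labels, at most a $2^{-h}$ fraction of all matrices. In any other group, apply Lemma 3.2 to the free entries with $J=n^2$. It gives condition 3, since $4h+1\le5h$.

**Step 2: excluding bicliques.** Let $Y\in\{\pm1\}^{n\times n}$ and $\beta=\log_2n$. A witness for $Y$ gives, for each $U\in\mathcal U$, a list of $n^2$ sign matrices, each with a $U$-witness. If $\hat B$ is their average, we require that
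$$Z=\frac{\beta}{\sqrt n}U^T\hat B\quad\text{satisfies}\quad Y_{ij}Z_{ij}\ge\tfrac12\ \text{ for all }i,j.\tag{6}$$

Suppose $Y$ has a witness and a $\kappa\times\kappa$ submatrix of ones, with row and column indicators $u,v$. Choose $U$ satisfying (4). By (5) and (6),
$$\kappa^2/2\le u^TZv=O(\beta\epsilon\sqrt n\,\kappa).$$
This gives $\kappa=O(n^{1/2-2\delta}\log n)$, which is false for large $n$. So a witness excludes such a submatrix.

Now let $Y$ be uniform, and fix $U$. Put $X_{ij}=Y_{ij}|g_{ij}|$, with independent standard normal $g_{ij}$. Both $X$ and $X'=UX/\sqrt n$ have independent standard normal entries. Let $X''$ be $X'$ with its entries clipped to $[-\beta,\beta]$. Given $X''$, draw independent signs $B_{ij}$ with means $X''_{ij}/\beta$. Unconditionally, $B$ is a uniform sign matrix. Moreover,
$$\mathbb E\Big[\frac\beta{\sqrt n}U^TB\,\Big|\,Y\Big]=\sqrt{2/\pi}\;Y-\frac1{\sqrt n}U^T\,\mathbb E[X'-X''\mid Y].$$

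Gaussian tails give $\mathbb E\sum_{ij}|X'_{ij}-X''_{ij}|=n^{-\omega(1)}$. By Markov's inequality, all but an $n^{-\omega(1)}$ fraction of the $Y$ have two properties:

- every entry of the last term above has modulus at most $0.1$;
- conditioned on $Y$, the matrix $B$ lacks a $U$-witness with probability at most $2^{-h/2}$.

For such a $Y$, draw $n^2$ conditionally independent copies of $B$. The entries of $\beta U^TB/\sqrt n$ are bounded by $\beta\sqrt n$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all copies have $U$-witnesses and every entry of $Z$ is within $0.1$ of its mean. Since $\sqrt{2/\pi}-0.2>1/2$, this gives (6). A union bound over $\mathcal U$ shows that $Y$ has a witness with probability $1-n^{-\omega(1)}$.

**Step 3: excluding cliques.** Place the vertices of $G(2n,1/2)$ on a cycle. Any set of $2\kappa$ vertices has exactly $\kappa$ members in some arc of $n$ consecutive vertices, as one sees by rotating the arc to its complement. For each arc, the edges to the complement form a uniform sign matrix $Y$. Witnesses for these $2n$ matrices exist with probability $1-o(1)$, and they exclude cliques of size $2\kappa$.

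For other numbers of vertices, the witness first pads the graph to the next power of two. Random padding works with probability $1-o(1)$. This contradicts Hypothesis 2 with parameter $\delta/2$. ∎

## 6 The $\ell_p$ Regression with $\ell_p$ Regularization

We now take $F(x)=\|Ax-b\|_p^p+\lambda\|x\|_p^p$, with $p\ge1$ and $\lambda\ge0$ fixed. The loss $|t|^p$ is a polynomial exactly when $p$ is an even integer. So, under Hypothesis 1, Corollary 4.3.1 answers the question of [CDS20] for every $p$. For the other $p$, we can say how fast the exponent of $d$ must grow.

**Theorem 6.1.** *Assume Hypothesis 1′, and suppose $p$ is not an even integer. There is $c>0$ such that, for every sufficiently small fixed $\epsilon$, no zero-error polynomial time algorithm computes $\epsilon$-coresets of size*
$$O\big(d^{\,c\,\epsilon^{-2/(p+1)}}\big).$$

*Proof.* We estimate the margin in Lemma 4.2 for $t=0$, $u=1$ and even $k>p$. Write $V=\sum_jz_j$. Khintchine's inequality gives $M=\mathbb E|V|^p=O_p(k^{p/2})$.

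Let $Q$ be the Taylor polynomial of $\cos$ of degree $2\lfloor p/2\rfloor$, and put
$$I_p=\int_0^\infty\frac{\cos v-Q(v)}{v^{p+1}}\,dv.$$
The integral converges absolutely, because $2\lfloor p/2\rfloor<p<2\lfloor p/2\rfloor+2$. It is nonzero, because the Taylor remainder of the cosine has constant sign. A change of variables gives
$$I_p|V|^p=\int_0^\infty\frac{\cos(vV)-Q(vV)}{v^{p+1}}\,dv.$$

Multiply by $z_1\cdots z_k$ and take expectations. The term with $Q$ vanishes, since its degree in $z$ is below $k$. Also $\mathbb E[z_1\cdots z_ke^{\mathrm ivV}]=(\mathrm i\sin v)^k$. Therefore
$$|\Gamma|=\frac1{|I_p|}\int_0^\infty\frac{\sin^kv}{v^{p+1}}\,dv\ge\frac{k^{-1/2}}{|I_p|\,\pi^{p+1}}.$$
The last step keeps only the interval $|v-\pi/2|\le k^{-1/2}$, on which $\sin^kv\ge(1-\frac1{2k})^k\ge\frac12$.

Let $c_0$ and $\eta$ be as in Hypothesis 1′, and put $N=\lceil d^{c_0k}\rceil$. If $c_0k>1$, then $R_{\max}=\lambda d=o(n)$. So the margin is at least $\rho_k=c_pk^{-(p+1)/2}$ for large $d$, where $c_p>0$.

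Take the largest even $k$ with $\epsilon\le\eta\rho_k/8$. Then $k=\Theta(\epsilon^{-2/(p+1)})$. Coresets of size $O(d^{c_0k/2})$ would give $2\epsilon$-sketches with $o(N)$ bits, and Theorem 4.1 would contradict the hypothesis. ∎

Strong regularization does not restore a fixed polynomial size. In these datasets $b=0$, and for random $H$ every column has at most $2kn/d$ nonzero entries with probability $1-o(1)$. Hölder's inequality then gives $\|A\|_{(p)}^p\le2k^pn/d$. Taking $\lambda$ to be any constant multiple of this bound keeps $R_{\max}=O(n)$, so the margin remains a positive constant. Thus, under Hypothesis 1′, for all $C$ and $\Lambda$ there is $\epsilon>0$ for which size $O(d^C)$ is impossible even when $\lambda\ge\Lambda\|[A\ b]\|_{(p)}^p$. This is the regime in which the sensitivity bound of [CDS20] gains from regularization.

### 6.1 Regularized Least Absolute Deviation (RLAD)

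For $p=1$ we record two further consequences. Neither uses a hypothesis.

**Theorem 6.2.** *Consider zero-error algorithms for RLAD.*

1. *There is an absolute constant $\epsilon_0>0$ with the following property. A polynomial time algorithm for $\epsilon_0$-coresets of size $m=m(d)$, where $d\le m\le d^2$, gives polynomial size refutations of random $3$-SAT with $O(m\log d)$ clauses.*
2. *Suppose an algorithm computes $\epsilon$-coresets of size $O((d/\epsilon)^C)$ in time polynomial in the input size and $1/\epsilon$. Then the conclusion of Theorem 4.3 holds for sets $e_i$ of arbitrary sizes.*

*Proof.* For the first claim, Lemma 4.2 gives absolute constant margins for $k=1,2,3$ when $N\ge d\log d$ and $d$ is large. The sketches have $O(m\log d)$ bits. So Theorem 4.1 applies with $\eta=1/8$ when $N$ is a large multiple of $m\log d$. Conclude as in Corollary 4.3.2.

For the second claim, define
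$$P_+(s)=1+2\sum_{\substack{0<t<2d\\t\text{ odd}}}|s-t|,\qquad P_-(s)=|s|+|s-2d|+2\sum_{\substack{0<t<2d\\t\text{ even}}}|s-t|.$$
The difference $P_+-P_-$ equals $1$ at $s=0$. Its slopes on the unit intervals of $[0,2d]$ are $-2,2,-2,\dots$. Hence it equals $(-1)^s$ at the integers of this range.

Put $s_i(x)=\sum_{j\in e_i}(1-x_j)/2$. This is affine in $x$, and $(-1)^{s_i(x)}=x^{e_i}$ on the cube. Encode equation $i$ by the $O(d)$ rows whose total absolute loss is $P_{y_i}(s_i(x))$. The constant $1$ comes from a zero row with response $1$.

This gives (2) with $\gamma=1/2$ and margin $\Omega(d^{-2})$. Take $\epsilon=\Theta(\eta d^{-2})$. The sketches then have $O(d^{3C+1})$ bits, and Theorem 4.1 applies with $N=d^{\lceil3C\rceil+2}$. ∎

By the first part, any size $d^{1.4-\Omega(1)}$ would improve on [FKO06]. By the second, the impossibility of size $\mathrm{poly}(d/\epsilon)$ can instead be based on nondeterministic hardness of dense noisy parity.

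### 6.2 Coresets for Codes, Hypergraphs and Clustering

Theorem 4.1 applies to any objective that satisfies (2). We give three examples in which random sampling yields small coresets.

- A *code sparsifier* keeps weighted coordinates of a binary linear code of dimension $d$ and preserves the weight of every codeword [KPS24].
- A *hypergraph cut sparsifier* keeps weighted edges of a hypergraph on $d$ vertices and preserves every cut [CKN20].
- A *$2$-means coreset* keeps weighted points in $\mathbb R^d$ and preserves the cost of every pair of centers [FL11].

**Theorem 6.3.** *Assume Hypothesis 1. For every $C$ there is $\epsilon>0$ such that no zero-error polynomial time algorithm computes $(1\pm\epsilon)$ code sparsifiers, or hypergraph cut sparsifiers, of size $O(d^C)$. Also, no zero-error algorithm computes $2$-means coresets of size $\mathrm{poly}(d/\epsilon)$ in time polynomial in the input size and $1/\epsilon$.*

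*Proof.* We encode an arbitrary list $H$ of $N$ sets of size $k$ in each problem.

*Codes.* Write $y_i=(-1)^{\beta_i}$ and $x_j=(-1)^{\xi_j}$. Let the $i$th coordinate of the code be $\sum_{j\in e_i}\xi_j+\beta_i\xi_0$ over $\mathbb F_2$. For $\xi_0=1$, the codeword has weight $N/2-\frac12\sum_iy_ix^{e_i}$. The margin is $1/2$.

*Hypergraphs.* Use a vertex $v_0$ and vertices $(j,\pm1)$ for $j\in[d]$. For each $i$ and each $\sigma\in\{\pm1\}^{e_i}$ with product $y_i$, add the edge $\{v_0\}\cup\{(j,\sigma_j):j\in e_i\}$. Associate with $x$ the cut with one side $\{v_0\}\cup\{(j,x_j):j\in[d]\}$. An edge is uncut exactly when $\sigma$ agrees with $x$ on $e_i$. So equation $i$ contributes $2^{k-1}-(1+y_ix^{e_i})/2$, and the margin is $2^{-k}$.

In both cases the proof of Theorem 4.3 goes through with $C'>C$.

*Clustering.* Adding one new variable to every equation preserves the bias, so we may assume that $k$ is even. Take as points the rows from Theorem 6.1 for $p=1$, and as centers $x$ and $-x$. The cost is $n(k+d)-2\|Ax\|_1$. By (3), the margin is $\Omega_k(1/d)$. With $\epsilon=\Theta_{k,\eta}(1/d)$, a coreset of size $O((d/\epsilon)^C)$ gives a sketch with $O(d^{2C}\log d)$ bits. Apply Theorem 4.1 with $N=d^{\lceil2C\rceil+1}$. ∎

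## 7 Conclusion and Discussion

We have shown that error-free compression of a regression problem yields short proofs about random constraint systems. Under Hypothesis 1, coresets of size $O_\epsilon(d^C)$ can be computed deterministically in polynomial time for polynomial losses and for no other continuous losses. Under Hypothesis 2, derandomization has a quadratic cost for the modified lasso.

The impossibility results for general algorithms are conditional, and some hypothesis is necessary. For RLAD, finding a small coreset is a search problem in the polynomial hierarchy, so it is easy if $\mathsf P=\mathsf{NP}$. There is also a reason for using a nondeterministic hypothesis. An efficient reduction that treats a coreset algorithm as a black box could be run just as well with random sampling of tiny failure probability. We do not know whether a worst-case assumption such as $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$ suffices.

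Theorem 6.1 forces the exponent of $d$ to grow as $\epsilon$ decreases. We leave open whether some size $d^{f(\epsilon)}$ is achievable deterministically for $p=1$, or whether polynomial size is impossible even at one fixed accuracy.

## References

[ACW17] H. Avron, K. Clarkson, D. Woodruff. Sharper bounds for regularized data fitting. RANDOM 2017.

[AOW15] S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS 2015.

[Bar12] B. Barak. Truth vs. proof in computational complexity. Bulletin of the EATCS, 2012.

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[BDJR20] S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994.

[BHK+16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.

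[BIK26] W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[CDFS26] R. Chhaya, A. Dasgupta, D. Feldman, S. Shit. Deterministic coreset for Lp subspace. arXiv:2601.00361.

[CDS20] R. Chhaya, A. Dasgupta, S. Shit. On coresets for regularized regression. arXiv:2006.05440.

[CDW18] G. Cormode, C. Dickens, D. Woodruff. Leveraging well-conditioned bases: streaming and distributed summaries in Minkowski $p$-norms. ICML 2018.

[CKN20] Y. Chen, S. Khanna, A. Nagda. Near-linear size hypergraph cut sparsifiers. FOCS 2020.

[CL24] Y. Chen, J. Li. Hardness of range avoidance and remote point for restricted circuits via cryptography. STOC 2024.

[CM96] B. Chazelle, J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. J. Algorithms, 1996.

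[CP15] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[CSS23] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: sketches and approximation. FOCS 2023.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.

[DDH+09] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. SIAM J. Comput., 2009.

[DK26] F. Dai, E. Kosov. Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$. arXiv:2612.02223.

[Fei02] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.

[FKO06] U. Feige, J. H. Kim, E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. FOCS 2006.

[FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

[FS11] L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. J. Comput. Syst. Sci., 2011.

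[GKM22] V. Guruswami, P. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC 2022.

[Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci., 2001.

[HR16] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA 2016.

[ILW23] R. Ilango, J. Li, R. Williams. Indistinguishability obfuscation, range avoidance, and bounded arithmetic. STOC 2023.

[KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.

[KPS24] S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA 2024.

[KW20] P. Kacham, D. Woodruff. Optimal deterministic coresets for ridge regression. AISTATS 2020.

[LWW21] Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. SIAM J. Comput., 2021.

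[MJF19] A. Maalouf, I. Jubran, D. Feldman. Fast and accurate least-mean-squares solvers. NeurIPS 2019.

[PT26] D. Pellegrino, E. Teixeira. Sharp discretization of $L_p$ norms. arXiv:2611.40087.

[RR26] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

[Rud97] S. Rudich. Super-bits, demi-bits, and NP/qpoly-natural proofs. RANDOM 1997.

[RWZ26] H. Ren, Y. Wang, Y. Zhong. Hardness of range avoidance and proof complexity generators from demi-bits. ITCS 2026.

[Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.

[Sch11] G. Schechtman. Tight embedding of subspaces of $L_p$ in $\ell_p^n$ for even $p$. Proc. Amer. Math. Soc., 2011.
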